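# The Exact Tradeoff Between Diversity and Experience in Hypergraph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A team gains experience from members who have worked together, and it gains diversity from members whose backgrounds differ. We determine exactly how well an efficient algorithm can serve both goals when clustering an edge-labeled hypergraph. Experience may be scored with any monotone submodular hyperedge penalty, and diversity with any nondecreasing concave function of the number of members from each background. For every such pair of scores, we give an explicit curve of approximation guarantees and an algorithm that attains it. Under the Unique Games Conjecture, no point beyond the curve is attainable, even when a single clustering is nearly optimal for both scores.

For all-or-nothing hyperedges on $r\ge2$ nodes and sublinear diversity, the curve is $\big((1-s^r)/r,\;s\big)$ for $0\le s\le1$. The approximation threshold for the combined objective is therefore the root of $s^r+rs=1$, which is $\sqrt2-1$ for graphs. The same number is the threshold for welfare maximization with gross substitutes plus rank-$r$ complements. We also show that the regularized objective of Amburg, Veldt, and Benson is hard to approximate at every regularization strength $\beta>0$, with optimal ratio $1+(1+o(1))/(4\beta)$ as $\beta\to\infty$.

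## 1 Introduction

Organizations that assemble teams face two competing demands. People who have carried out a task together are worth more together than apart, so experience has increasing returns. A second member with a given background adds less than the first, so diversity has diminishing returns. The usual algorithms for these two kinds of objective are opposed: one keeps large groups intact, and the other spreads them out.

Amburg, Veldt, and Benson [3] posed this tradeoff as a clustering problem. Nodes are people, a hyperedge records a past collaboration, and its label records the type of task. Their objective pays for each hyperedge that is not contained in the cluster with its label, and adds a diversity regularizer of strength $\beta$. They gave a 2-approximation and raised two questions. The first is how to handle general hyperedge penalties. The second is how the complexity and approximability change with $\beta$.

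Here, we find the best possible tradeoff for every monotone submodular penalty. We work with the maximization form of the problem, in which the shares of experience and diversity that an algorithm retains can be measured separately. The diversity score of [3] is a sum over individual nodes. We treat that score, and also concave scores, which reward a mixture of backgrounds within each cluster.

Our algorithm assigns groups of nodes by correlated rounding, stops early, and assigns the remaining nodes for diversity. The stopping time traces out a curve of guarantees. Our main result (Theorem 2) is that this curve is optimal at every point, for every choice of the two scores. The lower bound comes from a single reduction, in which any clustering must divide the nodes between the two goals in essentially the way the algorithm does.

We then apply the result to particular objectives. We obtain exact thresholds for standard hyperedge penalties and for auctions with both complements and substitutes. We also answer the second question of [3] for large $\beta$, using their original minimization objective.

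### 1.1 Related work

Clustering with categorical edge labels was extended to hypergraphs in [2]. Later work gives optimal LP rounding [22], faster algorithms [11], maximization and fairness variants [6], and penalties for deleting nodes [20]. All of these use the all-or-nothing penalty. General penalties have been studied for hypergraph cuts [16, 23]. Concave counts are a standard measure of diversity [17].

Our problem is also one of welfare maximization, with labels as bidders and nodes as goods. Abraham et al. [1] used the rounding of Kleinberg and Tardos [15] to obtain ratio $1/r$ for all-or-nothing hyperedges on $r$ nodes. Etesami [7] combined that rounding with the Lovász extension to handle convex externalities. These are the closest algorithms to ours, and neither has a concave term alongside the convex one. When both terms are present, ratio $1/(r+1)$ follows from Observation 1 below. It also follows from the demand-query algorithm of Feige et al. [8] for a larger class of valuations. Bai and Bilmes [4] analyze the greedy algorithm on sums of submodular and supermodular functions, but their guarantee vanishes for all-or-nothing hyperedges.

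Several of our tools have earlier sources. Optimizing a proxy that anticipates the rounding loss appears in [1], and separating out the additive part of an objective appears in [21]. The reduction follows the long-code template of [13], although it needs no Fourier analysis. Its last step combines an inequality in the style of Border [5] with the use of a covering bound at all scales, as in [9]. A proof of the Unique Games Conjecture (UGC) [12] was announced in 2026 [19]. We state the conjecture as a hypothesis wherever we use it.

## 2 Forming Clusters with General Scores for Diversity and Experience

We first define the two scores and examine a simple way of combining them. We then state the optimal tradeoff and give the algorithm that attains it.

**Notation.** Let $G=(V,E,L,\ell)$ be a hypergraph with colors $L=[k]$, edge labels $\ell:E\to L$, and weights $\omega_e\ge0$. Parallel hyperedges are allowed, and all input numbers are rational. A clustering $\mathcal C$ gives each node $v$ a color $\chi(v)$, and $\mathcal C(c)$ is the set of nodes with color $c$.

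A *reward* is a supermodular function $h:2^{[r]}\to\mathbb Q_{\ge0}$ with $h(\emptyset)=0$ and $h([r])=1$. Every reward is superadditive and monotone. Each hyperedge $e$ is a tuple of distinct nodes and carries a reward, which we view as a function $h_e$ on subsets of $e$. The *experience* of a clustering is

$$X(\mathcal C)=\sum_{e\in E}\omega_e\,h_e\big(e\cap\mathcal C(\ell(e))\big).$$

Equivalently, splitting a set $S$ away from $e$ incurs the penalty $1-h_e(e\setminus S)$. Every normalized monotone submodular penalty has this form. The *all-or-nothing* reward is zero on all proper subsets.

The nodes are partitioned into *backgrounds* $B$, with weights $\omega_B\ge0$. For example, a background could be a majority category in the sense of [3]. Let $\varphi:\mathbb Z_{\ge0}\to\mathbb Q$ be concave, nondecreasing, and efficiently computable, with $\varphi(0)=0$ and $\varphi(1)=1$. The *diversity* of a clustering is

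$$D(\mathcal C)=\sum_B\omega_B\sum_{c\in L}\varphi\big(|B\cap\mathcal C(c)|\big).$$

The choice $\varphi(j)=\min(j,1)$ counts the backgrounds present in each cluster. We write $\lambda=\lim_{j\to\infty}\varphi(j)/j$. By concavity, $D$ plus any sum of node–color scores can be maximized exactly with a minimum-cost flow.

Fix $h$ and $\varphi$, and consider instances in which every hyperedge has reward $h$. A pair $(\alpha,\gamma)\in[0,1]^2$ is *attainable* if some randomized algorithm, given an instance and $\beta>0$, runs in expected polynomial time and returns $\mathcal C$ with

$$\mathbb E\big[X(\mathcal C)+\beta D(\mathcal C)\big]\ \ge\ \alpha X(\mathcal C^*)+\gamma\beta D(\mathcal C^*)\qquad\text{for every clustering }\mathcal C^*.$$

### 2.1 A simple but suboptimal first approach

Suppose the reward is all-or-nothing on $r\ge2$ nodes. With probability $s$, we can maximize diversity exactly. Otherwise, we can run the $1/r$-approximation of [1] for experience.

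**Observation 1.** *The pair $((1-s)/r,\,s)$ is attainable for every rational $s\in[0,1]$. In particular, $X+\beta D$ can be approximated within $1/(r+1)$.*

This is wasteful because the early steps of correlated rounding are the most productive. By the late steps, most hyperedges have already lost a node. It is better to give up only those late steps.

To quantify this for a general reward, let $A(p)$ retain each element of $A\subseteq[r]$ independently with probability $p$. Define

$$H_A(p)=\mathbb E\,h(A(p)),\qquad \bar h_s(A)=\int_s^1\frac{H_A(p)}{p}\,dp,\qquad h_s(A)=\bar h_s(A)+s\sum_{i\in A}h(\{i\}).$$

The integrand is a polynomial, since $H_A(0)=0$. The optimal tradeoff is the curve

$$\alpha_h(s)=\min_{A:\,h(A)>0}\frac{h_s(A)}{h(A)},\qquad \gamma_\varphi(s)=\lambda+(1-\lambda)s,\qquad 0\le s\le 1. \tag{1}$$

**Theorem 2.** *Let $h$ be any reward and $\varphi$ any diversity function as above.*

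*(a) The pair $(\alpha_h(s),\gamma_\varphi(s))$ is attainable for every rational $s\in[0,1]$.*

*(b) Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. If $(\alpha,\gamma)$ is attainable, then $\alpha\le\alpha_h(s)$ and $\gamma\le\gamma_\varphi(s)$ for some $s\in[0,1]$.*

We prove part (a) next and part (b) in Section 3.

### 2.2 Correlated rounding with early stopping

The algorithm applies to a wider class of objectives. Each hyperedge may have its own reward, given as a table or, if it depends only on cardinality, as a list of values. The objective is $X+Z+g$, where

$$Z(\mathcal C)=\sum_{v\in V} z_v^{\chi(v)},\qquad g(\mathcal C)=\sum_{c\in L}g_c(\mathcal C(c)).$$

The scores $z_v^c$ may have either sign, and each $g_c$ is monotone submodular with $g_c(\emptyset)=0$. The diversity score of [3] has the form $Z$. We also need the experience that nodes earn individually,

$$I(\mathcal C)=\sum_{e}\omega_e\sum_{v\in e\cap\mathcal C(\ell(e))}h_e(\{v\}).$$

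For a fractional assignment $y$, let $Y_e(\tau)=\{v\in e:y_v^{\ell(e)}>\tau\}$. Our relaxation is

$$\max\ \sum_e\omega_e\int_0^1\bar h_{e,s}\big(Y_e(\tau)\big)\,d\tau+(1-s)\sum_{v,c}z_v^cy_v^c\qquad\text{s.t. }y\ge0,\ \ \sum_c y_v^c=1\ \text{ for all }v. \tag{2}$$

For fixed $P$, the map $A\mapsto h(A\cap P)$ is supermodular. Averaging shows that $H_A(p)$ and $\bar h_s(A)$ are supermodular in $A$. The integrals in (2) are therefore concave Lovász extensions, and the ellipsoid method solves (2) in polynomial time [10].

> **Algorithm 1.** The input includes a rational $s\in[0,1]$ and a fallback clustering $\mathcal C^\circ$.
>
> 1. Compute an optimal solution $y$ of (2). Start with all nodes uncolored.
> 2. Until all nodes are colored, draw $c\in L$ and $\tau\in[0,1)$ uniformly. Give color $c$ to every uncolored $v$ with $y_v^c>\tau$.
> 3. Complete each partial coloring seen in Step 2, including the empty and final ones, using $\mathcal C^\circ$. Return the best completion.

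Each draw colors a given uncolored node with probability $1/k$, so the expected running time is polynomial.

For the analysis, let the draws occur at the arrival times of a Poisson process of rate $k$. Each color is then drawn at rate 1, and each uncolored node is colored at rate $\sum_cy_v^c=1$. Let $S_t$ be the set of nodes still uncolored at time $t$. The next lemma says that independent survival is the worst case for a reward.

**Lemma 3.** *For a hyperedge $e$ with reward $h$, a set $A\subseteq e$, and $t\ge0$, we have $\mathbb E\,h(A\cap S_t)\ge H_A(e^{-t})$.*

**Proof.** The set $A\cap S_u$ is a finite Markov chain in $u$. Let $\nu(Q)$ be the rate of draws $(c,\tau)$ with $\{v\in A:y_v^c>\tau\}=Q$. Such a draw moves the chain from $S$ to $S\setminus Q$, and $\sum_{Q\ni v}\nu(Q)=1$ for each $v\in A$.

For $0\le u\le t$, put $F_u(S)=H_S(e^{u-t})$. With $p=e^{u-t}$, differentiation gives

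$$\partial_uF_u(S)=pH_S'(p)=\sum_{v\in S}\big[F_u(S)-F_u(S\setminus\{v\})\big].$$

Since $F_u$ is supermodular,

$$F_u(S)-F_u(S\setminus Q)\le\sum_{v\in S\cap Q}\big[F_u(S)-F_u(S\setminus\{v\})\big].$$

Multiplying by $\nu(Q)$ and summing over $Q$ yields

$$\partial_uF_u(S)-\sum_Q\nu(Q)\big[F_u(S)-F_u(S\setminus Q)\big]\ge0.$$

The expectation of the left side at $S=A\cap S_u$ is the derivative of $\mathbb E\,F_u(A\cap S_u)$. This function is thus nondecreasing. It equals $H_A(e^{-t})$ at $u=0$ and $\mathbb E\,h(A\cap S_t)$ at $u=t$. $\square$

Let $X_s$ denote the experience score with each $h_e$ replaced by $h_{e,s}$.

**Theorem 4.** *Algorithm 1 returns a clustering whose expected value of $X+Z+g$ is at least the optimum of (2) plus $s\,(I+Z+g)(\mathcal C^\circ)$. In particular, if $\mathcal C^\circ$ maximizes $I+Z+g$, then for every $\mathcal C^*$,*

$$\mathbb E\,(X+Z+g)(\mathcal C)\ \ge\ X_s(\mathcal C^*)+Z(\mathcal C^*)+s\,g(\mathcal C^*). \tag{3}$$

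**Proof.** It suffices to analyze the completion $\mathcal C$ of the partial coloring at time $T=\ln(1/s)$, where $T=\infty$ if $s=0$. Each node belongs to $S_T$ with probability $s$.

Fix a hyperedge $e$ of color $c$. A draw $(c,\tau)$ at time $t$ adds the piece $Y_e(\tau)\cap S_{t-}$ to $e\cap\mathcal C(c)$. The completion adds further nodes, which we treat as singleton pieces. The pieces are disjoint, so the reward of $e$ is at least the sum of their rewards. Draws of color $c$ arrive at rate 1, independently of the past. By Lemma 3, their pieces have expected total reward

$$\int_0^T\!\!\int_0^1\mathbb E\,h_e\big(Y_e(\tau)\cap S_t\big)\,d\tau\,dt\ \ge\ \int_0^1\!\!\int_0^T H_{Y_e(\tau)}(e^{-t})\,dt\,d\tau=\int_0^1\bar h_{e,s}\big(Y_e(\tau)\big)\,d\tau .$$

Over all hyperedges, the singleton pieces contribute $sI(\mathcal C^\circ)$ in expectation.

Node $v$ receives color $c$ by time $T$ with probability $(1-s)y_v^c$. Hence $\mathbb E\,Z(\mathcal C)=(1-s)\sum_{v,c}z_v^cy_v^c+sZ(\mathcal C^\circ)$.

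Finally, order the nodes of $\mathcal C^\circ(c)$, and let $m_v$ be the marginal value of $v$ under $g_c$ given its predecessors. Monotonicity and submodularity give $g_c(\mathcal C(c))\ge\sum_{v\in\mathcal C^\circ(c)\cap S_T}m_v$. Thus $\mathbb E\,g(\mathcal C)\ge s\,g(\mathcal C^\circ)$.

Adding these bounds proves the first claim. To obtain (3), evaluate (2) at the indicator vector of $\mathcal C^*$ and use $(I+Z+g)(\mathcal C^\circ)\ge(I+Z+g)(\mathcal C^*)$. $\square$

**Proof of Theorem 2(a).** Let $n=|V|$ and $\lambda_n=\varphi(n)-\varphi(n-1)\ge\lambda$. The function $\varphi(j)-\lambda_nj$ is concave and nondecreasing on $\{0,\dots,n\}$. We can therefore write $\beta D=Z+g$, where $Z=\beta\lambda_n\sum_B\omega_B|B|$ and $g$ is built from this function. A minimum-cost flow finds $\mathcal C^\circ$.

Since $\varphi(j)\le j$, we have $Z\ge\lambda\beta D$. Hence $Z+sg=s\beta D+(1-s)Z\ge\gamma_\varphi(s)\beta D$. Also $X_s\ge\alpha_h(s)X$ by definition. Now apply (3). $\square$

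## 3 Bounding the Tradeoff of Every Efficient Algorithm

A *unique game* is a bipartite graph with sides $W$ and $U$, together with a permutation $\pi_{wu}$ of $\mathbb Z_R$ on each edge. A labeling $\sigma$ satisfies the edge $wu$ if $\sigma(u)=\pi_{wu}(\sigma(w))$.

The UGC states that for every $\delta>0$ there is an $R\ge2$ for which the following two cases are NP-hard to distinguish. In the first, some labeling satisfies at least a $1-\delta$ fraction of the edges. In the second, no labeling satisfies more than a $\delta$ fraction. We may assume that all vertices of $W$ have the same degree [14], with parallel edges counted as distinct neighbors. Let $\mu(u)$ be the fraction of edges incident to $u$.

Our reduction will produce instances in which colors compete for nodes as if they claimed them independently. The following lemma bounds the reward available under such competition.

**Lemma 5.** *Let $J$ be a polynomial with $J(0)=J'(0)=0$ and $0\le J''\le\Lambda$ on $[0,1]$. Let $p_1,\dots,p_n\in[0,1]$ satisfy $\theta:=\frac1k\sum_jp_j\le1$. Suppose that*

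$$\frac1k\sum_{j\in P}p_j\le1-e^{-|P|/k}+\zeta\qquad\text{for all }P\subseteq[n].$$

*Then $\displaystyle\frac1k\sum_jJ(p_j)\le\int_{1-\theta}^1\frac{J(p)}p\,dp+\Lambda\zeta$.*

**Proof.** Fix $z\in[0,1]$. Put $P=\{j:p_j>z\}$, $t=|P|/k$, and $T=-\ln(1-\theta)\in[0,\infty]$. Then

$$\frac1k\sum_j(p_j-z)_+\le\min\{\theta,1-e^{-t}\}-zt+\zeta\le\int_0^{\min(t,T)}(e^{-u}-z)\,du+\zeta\le\int_{1-\theta}^1\frac{(p-z)_+}{p}\,dp+\zeta.$$

Multiply by $J''(z)$ and integrate over $z$, using $J(p)=\int_0^1(p-z)_+J''(z)\,dz$. $\square$

**Theorem 6.** *Fix $h$, $\varphi$, $\varepsilon>0$, and a set $A\subseteq[r]$ with $h(A)>0$. Let $f(s)=h_s(A)/h(A)$. Under the UGC, there is a constant $k$ for which the following cases are NP-hard to distinguish on instances with $k$ colors.*

- *Yes: some clustering has $X\ge1-\varepsilon$ and $D=1$.*
- *No: for every clustering, there is an $s\in[0,1]$ with $X\le f(s)+\varepsilon$ and $D\le\gamma_\varphi(s)+\varepsilon$.*

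**Proof.** Put $H=H_A/h(A)$ and $J(p)=H(p)-H'(0)p$. The second derivative of $H_A$ is a sum of expected mixed second differences of $h$, which are nonnegative. Thus $0\le J''\le\Lambda$ on $[0,1]$ for a constant $\Lambda$. Since $H_A'(0)=\sum_{i\in A}h(\{i\})$,

$$f(s)=H'(0)+\int_s^1\frac{J(p)}p\,dp. \tag{4}$$

The function $J(p)/p$ is nonnegative and nondecreasing, so $f$ is nonincreasing and concave.

Choose $\kappa\ge0$ with $\varphi(j)\le(\lambda+\varepsilon/2)j+\kappa$ for all $j$. We will choose a large $M\ge2$, then a small $\delta$, which determines $R$, and finally a large $k>R^2$.

**Nodes and backgrounds.** Let $\Omega$ be the set of injective maps $x:\mathbb Z_R\to[k]$. Given a unique game, create a node $(u,x)$ for each $u\in U$ and $x\in\Omega$. Its *mass* is $\mu(u)/|\Omega|$, so the total mass is 1.

The cyclic shifts $x\mapsto x(\cdot+j)$ divide $\Omega$ into orbits of size $R$. All maps in an orbit have the same image. For each $u$ and each orbit $O$, make $\{u\}\times O$ a background of weight $\mu(u)/|\Omega|$. Also create one *filler* node for each position in $[r]\setminus A$, and place the fillers in a background of weight zero.

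**Hyperedges.** For each label $b\in\mathbb Z_R$, consider the following experiment.

1. Choose a color $c$ and a vertex $w\in W$ uniformly.
2. Independently for each $i\in A$, choose a uniform neighbor $u_i$ of $w$. Then choose a uniform $x_i\in\Omega$ subject to $x_i(\pi_{wu_i}(b))=c$.

Each outcome gives a hyperedge of color $c$, with $(u_i,x_i)$ in position $i\in A$ and fillers in the other positions. Its weight is the probability of the outcome divided by $h(A)$. Discard outcomes with a repeated node. For each $b$, these have probability at most $\binom r2/(k-1)\le r^2/k$. The instance has polynomial size, and all hyperedges have equal weight.

**The Yes case.** Let $\sigma$ satisfy at least a $1-\delta$ fraction of the edges. Give node $(u,x)$ the color $x(\sigma(u))$, and color the fillers arbitrarily. The $R$ nodes of each background $\{u\}\times O$ receive distinct colors, so $D=1$.

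If $b=\sigma(w)$ and all the edges $wu_i$ are satisfied, then every node $(u_i,x_i)$ receives color $c$. The hyperedge then earns at least $h(A)$. Summing over $b$ gives

$$X\ge1-r\delta-Rr^2/k. \tag{5}$$

**The No case.** Fix any clustering. Below, $x$, $c$, and $w$ are uniform, $u$ has distribution $\mu$, and $u\sim w$ denotes a uniform neighbor of $w$. Define

$$p_c(u,a)=\Pr_x\big[\chi(u,x)=c\ \big|\ x(a)=c\big],\qquad N_c(u)=\sum_{a\in\mathbb Z_R}p_c(u,a).$$

For fixed $u$, the events $\{\chi(u,x)=c=x(a)\}$ have probability $p_c(u,a)/k$. They are disjoint over pairs $(c,a)$, because $x$ is injective. Therefore

$$\frac1k\sum_cN_c(u)\le1. \tag{6}$$

Call $c$ *heavy at $u$* if $N_c(u)>M$, and *light* otherwise. By (6), at most $k/M$ colors are heavy at $u$. Set

$$\theta_u=\frac1k\sum_{c\text{ heavy at }u}N_c(u),\qquad\theta=\mathbb E_u\theta_u,\qquad s=1-\theta.$$

We prove both bounds for this $s$ in three steps.

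*Step 1: heavy colors lose diversity.* Call a pair $(\{u\}\times O,\,c)$ *crowded* if $c$ is heavy at $u$ and lies in the image of $O$. The nodes whose background and assigned color form a crowded pair have total mass $\theta$. Since $\varphi(j)\le j$, all other pairs contribute at most $1-\theta$ to $D$.

Exactly $|\Omega|/k$ orbits have a given color $c$ in their image, since each such orbit contains exactly one $x$ with $x(0)=c$. The background weights of the crowded pairs thus sum to $\Pr_{u,c}[c\text{ is heavy at }u]\le1/M$. By the choice of $\kappa$,

$$D\le(1-\theta)+(\lambda+\varepsilon/2)\theta+\kappa/M\le\gamma_\varphi(s)+\varepsilon/2+\kappa/M. \tag{7}$$

*Step 2: light colors earn little beyond individual experience.* The fillers use at most $r$ colors. Hyperedges of those colors have total weight at most $\eta:=rR/(k\,h(A))$. For every other color, only positions in $A$ can receive that color. Given $b$, $c$, and $w$, these positions do so independently, each with probability

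$$q=q_c(w,b)=\mathbb E_{u\sim w}\,p_c\big(u,\pi_{wu}(b)\big).$$

Restoring the discarded outcomes can only increase the total reward. Also, $\mathbb E_{c,w}\sum_bq\le1$ by (6). Hence

$$X\le\eta+\mathbb E_{c,w}\sum_bH(q)\le\eta+H'(0)+\mathbb E_{c,w}\sum_bJ(q). \tag{8}$$

Write $q=q^++q^-$, where $q^+$ collects the terms from neighbors at which $c$ is heavy and $q^-$ collects the rest. Then $\sum_bq^-\le M$ for all $c$ and $w$. Since $J$ is convex and $J'(q)\le\Lambda q$,

$$J(q)\le J(q^+)+\Lambda\,q\,q^-. \tag{9}$$

To bound the last term, split $q=q'+q''$ in a second way. Here $q'$ collects the neighbors with $N_c(u)\le M^2$, and $q''$ collects the rest. We have $q''\le\Pr_{u\sim w}[N_c(u)>M^2]$ for every $b$. By (6),

$$\mathbb E_{c,w}\sum_bq''q^-\le M\Pr_{u,c}\big[N_c(u)>M^2\big]\le1/M.$$

Next, fix $c$ and label the vertices of the unique game independently at random. Give $w$ the label $b$ with probability at least $q_c'(w,b)/M^2$. If $c$ is light at $u$, give $u$ the label $a$ with probability at least $p_c(u,a)/M$. These lower bounds sum to at most 1 at each vertex, and the remaining probability is assigned arbitrarily.

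The expected fraction of satisfied edges is at least $M^{-3}\,\mathbb E_w\sum_bq'q^-$. In the No case it is at most $\delta$. Combining the two parts gives

$$\mathbb E_{c,w}\sum_bq\,q^-\le1/M+M^3\delta. \tag{10}$$

*Step 3: heavy colors compete for nodes.* By Jensen's inequality and $J(0)=0$,

$$\mathbb E_{c,w}\sum_bJ(q^+)\le\mathbb E_u\ \frac1k\sum_{c\text{ heavy at }u}\ \sum_aJ\big(p_c(u,a)\big). \tag{11}$$

Fix $u$, and let $P$ be any set of pairs $(c,a)$ with $c$ heavy at $u$. Put $t_a=|\{c:(c,a)\in P\}|/k$ and $t=\sum_at_a=|P|/k$. There are at most $k/M$ heavy colors, so $t_a\le1/M$ for every $a$.

A uniform element of $\Omega$ is within total variation distance $R^2/k$ of a uniform map $\mathbb Z_R\to[k]$. Using the disjoint events that gave (6),

$$\frac1k\sum_{(c,a)\in P}p_c(u,a)\le\Pr_x\big[(x(a),a)\in P\text{ for some }a\big]\le1-\prod_a(1-t_a)+\frac{R^2}k.$$

The inequality $1-z\ge e^{-z/(1-z)}$ gives

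$$\prod_a(1-t_a)\ge e^{-t}e^{-t/(M-1)}\ge e^{-t}-\frac{te^{-t}}{M-1}\ge e^{-t}-\frac1M.$$

So Lemma 5 applies to the numbers $p_c(u,a)$ with $c$ heavy at $u$, with total $\theta_u$ and $\zeta=1/M+R^2/k$. By (4) and the concavity of $f$, the right side of (11) is at most

$$\mathbb E_uf(1-\theta_u)-H'(0)+\Lambda\zeta\ \le\ f(s)-H'(0)+\Lambda\zeta.$$

Together with (8)–(10), this yields

$$X\le f(s)+\eta+\Lambda\big(2/M+M^3\delta+R^2/k\big). \tag{12}$$

Choosing $M$, then $\delta$, then $k$ makes the errors in (5), (7), and (12) at most $\varepsilon$. $\square$

In both cases, every clustering has $D\le1$. It also has $X\le1+\eta$, by the first inequality in (8) and $H(q)\le q$. The clustering in the Yes case is therefore optimal for diversity and nearly optimal for experience. The loss described by (1) is computational: it persists when the two goals do not conflict.

**Proof of Theorem 2(b).** Suppose $(\alpha,\gamma)$ is attainable but is not dominated by any point of the curve. Let $s_0$ be the least $s\in[0,1]$ with $\gamma_\varphi(s)\ge\gamma$. Then $\alpha>\alpha_h(s_0)$. Let $A$ attain the minimum in (1) at $s_0$, and define $f$ as in Theorem 6.

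Since $f$ is nonincreasing, no point $(f(s),\gamma_\varphi(s))$ dominates $(\alpha,\gamma)$. The points of $\mathbb R^2$ that are dominated by some $(f(s),\gamma_\varphi(s))$ form a closed convex set, because $f$ is concave and $\gamma_\varphi$ is affine. A line strictly separating $(\alpha,\gamma)$ from this set has a nonnegative normal. After a small perturbation of the normal, we obtain a rational $\beta>0$ with

$$\alpha+\beta\gamma>m:=\max_{0\le s\le1}\big[f(s)+\beta\gamma_\varphi(s)\big].$$

Apply Theorem 6 with $(2+\beta)\varepsilon<\alpha+\beta\gamma-m$. In the No case, every clustering has $X+\beta D\le m+(1+\beta)\varepsilon$. In the Yes case, the algorithm's expected value is at least $\alpha+\beta\gamma-\varepsilon$, which is larger. All values are bounded by a constant, so the output exceeds a fixed intermediate threshold with constant probability. This gives $\mathrm{NP}=\mathrm{RP}$. $\square$

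## 4 Consequences for Specific Objectives

Throughout this section, lower bounds assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. The *threshold* of a maximization problem is the supremum of the ratios achievable in randomized polynomial time.

### 4.1 Thresholds with varying rewards

By Theorem 2, the threshold for $X+\beta D$ is $\max_s\min\{\alpha_h(s),\gamma_\varphi(s)\}$. It is the same for all $\beta>0$, since background weights can be rescaled. By Theorems 4 and 6, the threshold for $X$ alone is $\alpha_h(0)$. If $h$ depends only on cardinality, the identity $\int_0^1\binom mjp^{j-1}(1-p)^{m-j}\,dp=1/j$ gives

$$\alpha_h(0)=\min_{m:\,h(m)>0}\ \frac1{h(m)}\sum_{j=1}^m\frac{h(j)}j .$$

**Table 1.** Exact thresholds for several rewards. The last column assumes $\lambda=0$.

| Reward for $j$ nodes | $\alpha_h(s)$ | $X$ alone | $X+\beta D$ |
|---|---|---|---|
| linear, $j/r$ | $1$ | $1$ | $1$ |
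| quadratic, $j^2/4$ with $r=2$ | $(3-s^2)/4$ | $3/4$ | $\sqrt7-2\approx0.646$ |
| all-or-nothing, $r=2$ | $(1-s^2)/2$ | $1/2$ | $\sqrt2-1\approx0.414$ |
| all-or-nothing, $r=3$ | $(1-s^3)/3$ | $1/3$ | $\approx0.322$ |
| quorum $q\ge2$, proportional to $(j-q+1)_+$ | $(1-s^q)/q$ | $1/q$ | root of $s^q+qs=1$ |

For the last row, order the elements of $A$. A subset of size $j$ contains at most $(j-q+1)_+$ of the windows of $q$ consecutive elements. Hence $H_A(p)\ge p^qh(A)$, with equality when $|A|=q$.

The curve (1) has a proper tradeoff exactly when both $h$ and $\varphi$ are nonlinear. For an additive diversity score, such as that of [3], inequality (3) at $s=0$ retains all of the diversity together with the optimal share of experience.

### 4.2 Auctions with complements and substitutes

A hypergraph-$r$ valuation [1] is a nonnegative combination of all-or-nothing rewards on at most $r$ goods.

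**Corollary 7.** *Fix $r\ge2$. Suppose each bidder's valuation is given as the sum of a hypergraph-$r$ valuation and a normalized monotone gross substitutes valuation with a value oracle. The threshold for welfare maximization is the root in $(0,1)$ of $s^r+rs=1$.*

**Proof.** Gross substitutes valuations are submodular and remain gross substitutes when additive terms are added. Their welfare can be maximized exactly in polynomial time [18]. So we can compute $\mathcal C^\circ$ and apply (3). Every hyperedge retains at least the fraction $\int_s^1p^{r-1}\,dp=(1-s^r)/r$ of its reward. The ratio is therefore at least $\min\{(1-s^r)/r,\,s\}$ for each rational $s$.

Conversely, take $\varphi(j)=\min(j,1)$. The diversity of one cluster is then a weighted partition matroid rank function, which is gross substitutes. Theorem 2(b) gives the matching bound. $\square$

### 4.3 The original objective at large values of $\beta$

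Let $d_v^c$ be the total weight of color-$c$ hyperedges containing $v$. With all-or-nothing rewards, the diversity-regularized categorical edge clustering (DRCEC) objective of [3] is to minimize

$$F_\beta(\mathcal C)=\sum_e\omega_e-X(\mathcal C)+\beta\sum_vd_v^{\chi(v)}.$$

**Theorem 8.** *For every rational $\beta>0$, DRCEC has a randomized $(1+\frac1{4\beta})$-approximation, for hyperedges of any size. Under the UGC, for every $\varepsilon\in(0,1)$ there is a constant $Q$ such that, for every rational $\beta>0$, approximating DRCEC within $1+\frac{1-\varepsilon}{4\beta+Q}$ is NP-hard. The hardness holds with unit weights, and it holds on graphs when $\beta\ge1$.*

**Proof.** Apply (3) with $s=0$, $g=0$, and $z_v^c=-\beta d_v^c$. Let $E^*$ be the set of hyperedges satisfied by an optimal clustering $\mathcal C^*$. Since $h_{e,0}(e)=1/|e|$,

$$\mathbb E\,F_\beta(\mathcal C)\le F_\beta(\mathcal C^*)+\sum_{e\in E^*}\omega_e\Big(1-\frac1{|e|}\Big)\le F_\beta(\mathcal C^*)+\frac14\sum_{e\in E^*}\omega_e|e|.$$

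The regularizer of $\mathcal C^*$ is at least $\beta\sum_{e\in E^*}\omega_e|e|$, which proves the approximation ratio.

For hardness, use the instance of Theorem 6 with the all-or-nothing reward, $r=2$, $A=\{1,2\}$, and error $\varepsilon/4$. The maximum of $X$ is at least $1-\varepsilon/4$ in the Yes case and at most $1/2+\varepsilon/4$ in the No case.

Let $v=(u,x)$ have mass $m_v$. Before discarding, the outcomes that place $v$ in a given position of a color-$c$ hyperedge have total weight $m_v$ if $c$ lies in the image of $x$, and zero otherwise. Thus $d_v^c\le2m_v$.

We now equalize the color degrees. For each color $c$, create a set $P_c$ of $\lceil1/\beta\rceil$ new nodes. For each original node $v$, add the hyperedge $\{v\}\cup P_c$ with color $c$ and weight $2m_v-d_v^c$.

Some optimal clustering gives no node of $P_c$ the color $c$. Indeed, if all of $P_c$ has color $c$, recoloring it saves at least the total weight of its hyperedges in the regularizer, and loses at most that weight in experience. If only part of $P_c$ has color $c$, recoloring loses nothing.

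Such a clustering costs $\Gamma+2\beta-X$. Here $X$ counts only the original hyperedges, and $\Gamma\le R+2k\le3k$ is the total hyperedge weight. The two cases therefore differ in optimal cost by a factor greater than

$$1+\frac{(1-\varepsilon)/2}{2\beta+3k}.$$

Take $Q=6k$, which does not depend on $\beta$. All weights are polynomially bounded integer multiples of the common weight of the original hyperedges. Replacing them by parallel copies gives unit weights. $\square$

Some minority vote clustering is optimal once $\beta$ exceeds the maximum degree [3]. This does not make the problem easy. In the instances above, all colors tie for the minority at every original node, and the difficulty lies in breaking those ties.

## 5 Discussion

For every monotone submodular hyperedge penalty and every concave count of backgrounds, the optimal diversity–experience tradeoff is given by the curve (1). Its parameter is the probability that a node is left for the diversity objective. The reduction shows that this division of the nodes is forced on every efficient algorithm, even when a solution that needs no division exists. For the original regularized objective, no finite $\beta$ yields a polynomial-time problem, and the optimal ratio approaches 1 at rate $1/(4\beta)$.

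Three questions remain. First, we have not determined the curve for arbitrary monotone submodular diversity. Using Vondrák's algorithm [24] for $\mathcal C^\circ$ in Theorem 4 gives ratio $0.348$ on graphs, while our upper bound is $\sqrt2-1$. Second, our guarantee concerns a weighted sum of the two scores. Requiring one output clustering to meet separate targets for both may lead to a smaller region. Third, Theorem 8 is sharp only as $\beta\to\infty$, and it does not give the exact threshold of DRCEC at a fixed $\beta$.
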